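# A Short Proof of the Biermann–Feldman Theorem on Exact Realization from Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—Biermann and Feldman's $k$-tail construction builds a nondeterministic machine from a sample of a partial finite-state function $f$. Suppose that the sample consists exactly of the defined values of $f$ on the strings that extend, by at most $r$ symbols, a prefix-closed set reaching every state. Their main theorem says that the machine computes $f$ if $k$ equals a certain constant $m_f$ and $r>k$. We prove this by one induction, which shows that every state reached on input $x$ is a truncation of a residual of $f$ contained in the residual at $x$. The proof applies to every $k\geq m_f$ with $r>k$.

*Index Terms*—Finite-state machines, grammatical inference, $k$-tails, partial functions, residuals.

## I. Introduction

Biermann and Feldman [2] showed how to build a machine from examples of a function $f$ by identifying two strings whenever their observed continuations of length at most $k$ coincide. Their main result [2, Theorem 5] gives conditions under which this machine computes $f$ exactly. The purpose of this note is to give a shorter, self-contained proof.

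The difficulty lies at the edge of the sample, where the construction cannot tell an unobserved value from an undefined one. It may therefore separate strings that lead to the same state of the target machine, as noted in [5]. It may also identify strings that lead to different states. Trakhtenbrot and Barzdin [8] and Angluin [1] give related constructions, but these compare only values that are known, so the difficulty does not arise for them.

The only earlier proof of the theorem that we know is the one in [2]. It shows by induction that the correct output is produced. It then excludes other outputs by a case analysis of the first step at which a run leaves the correct Nerode class. Its last subcase allows such a step when one residual contains the other, and does not follow the run further. We take that containment as the induction hypothesis, so that there is no first departure to analyze. The use of inclusion between residuals in nondeterministic automata is familiar from Denis, Lemay, and Terlutte [3]; see also [4].

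Section II describes the machine, and Section III proves the theorem. Section IV gives two consequences, and Section V compares the proof with the original.

## II. The Machine of $k$-Tails

Let $X$ be a finite nonempty alphabet, $Y$ a set of outputs, and $\Lambda$ the empty string. For an integer $p$, write $B_p=\{v\in X^*\mid |v|\leq p\}$, which is empty when $p<0$. A product of two sets of strings is the set of their concatenations.

A partial function $g$ from $X^*$ to $Y$ will be regarded as a set of pairs, so that $g\subseteq g'$ means that $g'$ extends $g$. Two partial functions *agree* at $v$ if both are undefined there or both have the same value; otherwise they *differ* at $v$. The *residual* $g_w$ is given by $g_w(v)=g(wv)$, and the *truncation* $g|_p$ is the restriction of $g$ to $B_p$. For $a\in X$, these definitions give

$$(g|_p)_a=g_a|_{p-1},\qquad g\subseteq g'\ \Rightarrow\ g_a\subseteq g'_a. \tag{1}$$

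Throughout, $f$ is a *finite-state function*, that is, a partial function with finitely many residuals. These residuals are the states of its Nerode machine [7].

A *sample* is a subset $S\subseteq f$, and so is itself a partial function. Given $k\geq0$, the *$k$-tail* of a string $u$ is

$$t(u)=S_u|_k .$$

The machine $M_S^{(k)}$ has the $k$-tails as its states, $t(\Lambda)$ as its initial state, and the transitions

$$t(u)\xrightarrow{\ a\ }t(ua),\qquad u\in X^*,\ a\in X .$$

A state $T$ outputs $T(\Lambda)$ if this is defined, and outputs nothing otherwise. We write $h_S^{(k)}(x)$ for the set of outputs of the states that can be reached from $t(\Lambda)$ on input $x$. This is the machine of [2], with each class of strings named by its common tail. It *realizes $f$ exactly* if, for every $x\in X^*$,

$$h_S^{(k)}(x)=\begin{cases}\{f(x)\}, & \text{if } f(x) \text{ is defined}\\ \emptyset, & \text{otherwise.}\end{cases}$$

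## III. The Proof of Exact Realization

We first recall the hypotheses of [2]. Call $A\subseteq X^*$ an *access set* if it is closed under prefixes and every residual of $f$ equals $f_u$ for some $u\in A$. In particular, $\Lambda\in A$. Let $n\geq 0$ be least such that any two distinct residuals of $f$ differ somewhere in $B_n$. The constant $m_f$ is the least $m\geq n$ for which no strings $u,z$ and integer[^1] $p$ satisfy all of the following.

*Condition 1:* Neither of $f_u$, $f_z$ contains the other.

*Condition 2:* $p<n$ and $f_u|_p=f_z|_p$.

*Condition 3:* At least one of $f_u$, $f_z$ is undefined at every $v$ with $p<|v|\leq m$.

For total $f$, Conditions 2 and 3 are incompatible, so $m_f=n$. The first lemma and its argument are from [2]. We include it to show that $m_f$ always exists; the proof of the theorem does not use the bound.

*Lemma 1:* $m_f$ exists and is at most $2n+1$.

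*Proof:* Suppose Conditions 2 and 3 hold with $m=2n+1$. We may assume that $p\geq-1$ and that $f_u$ is the function in Condition 3. For any $w$ of length $p+1$, the residual $g=f_{uw}$ is undefined on $B_{n+1}$. So $g$ and $g_a$ agree on $B_n$, and $g=g_a$ for every $a\in X$. It follows that $g(v)=g(\Lambda)$ is undefined for all $v$. Hence $f_u=f_u|_p\subseteq f_z$, and Condition 1 fails. ∎

The next lemma is the only property of $m_f$ that the theorem needs.

*Lemma 2:* If $k\geq m_f$, $p\leq k$, and $f_u|_k=f_z|_p$, then $f_u\subseteq f_z$.

*Proof:* We may assume $f_u\neq f_z$, so they differ at some $v\in B_n$. By hypothesis they agree on $B_p$, and $f_u$ is undefined at all lengths $j$ with $p<j\leq k$. Thus $p<|v|\leq n\leq m_f\leq k$, and Conditions 2 and 3 hold with $m=m_f$. Therefore one of $f_u$, $f_z$ contains the other. Since $f_u(v)$ is undefined, $f_z(v)$ is defined, and the larger one is $f_z$. ∎

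The case $k=m_f$ of the following result is Theorem 5 of [2].

*Theorem 1:* Let $f$ be a finite-state function with access set $A$, let $r>k\geq m_f$, and let $S$ be the restriction of $f$ to $AB_r$. Then $M_S^{(k)}$ realizes $f$ exactly.

*Proof:* Put $C=AB_{r-k-1}$. This set is closed under prefixes and contains $A$, and $S$ is the restriction of $f$ to $CB_{k+1}$. Consequently, for $a\in X$,

$$t(u)=f_u|_k\quad\text{and}\quad t(ua)=f_{ua}|_k,\qquad\text{if } u\in C, \tag{2}$$

$$t(ua)=t(u)_a,\qquad\text{if } u\notin C. \tag{3}$$

Here (2) holds because $uB_{k+1}\subseteq CB_{k+1}$. For (3), suppose $uv=cw$ with $c\in C$ and $|w|\leq k+1$. As $u$ is not a prefix of $c$, we have $|c|<|u|$, and so $|v|\leq k$. Thus $t(u)=S_u$ and $t(ua)=S_{ua}=t(u)_a$.

*The correct output occurs.* Given $x$ and $a$, choose $u\in A$ with $f_u=f_x$. By (2), there is a transition $f_x|_k\xrightarrow{a}f_{xa}|_k$. The initial state is $f_\Lambda|_k$, so every input $x$ can lead to $f_x|_k$. This state outputs $f(x)$ whenever $f(x)$ is defined.

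*No other output occurs.* We show by induction on $|x|$ that every state reached on input $x$ has the form

$$f_z|_p,\qquad\text{with } f_z\subseteq f_x \text{ and } p\leq k. \tag{4}$$

This is true of the initial state. A run on $xa$ ends with a transition $t(u)\xrightarrow{a}t(ua)$, where $t(u)=f_z|_p$ is as in (4).

*Case 1:* $u\notin C$. By (3) and (1), $t(ua)=f_{za}|_{p-1}$ and $f_{za}\subseteq f_{xa}$.

*Case 2:* $u\in C$. By (2), $f_u|_k=f_z|_p$, so Lemma 2 gives $f_u\subseteq f_z\subseteq f_x$. By (2) and (1), $t(ua)=f_{ua}|_k$ and $f_{ua}\subseteq f_{xa}$.

This proves (4). Every state reached on $x$ is therefore a subset of $f_x$. If it has an output, then $f_x(\Lambda)=f(x)$ is defined and equals that output. ∎

A small example shows why the induction uses containment. Let $X=\{a\}$, and let $f$ have the value 1 on every string except $a$, where it is undefined. Then $n=m_f=1$. With $k=1$, $r=2$, and $A=\{\Lambda,a,a^2\}$, the sampled strings are $\Lambda,a^2,a^3,a^4$, and

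$$t(a^4)=\{(\Lambda,1)\}=t(\Lambda).$$

The input $a^4$ can thus return the machine to its initial state, although $f_{a^4}\neq f_\Lambda$. No wrong output results, because $f_\Lambda\subseteq f_{a^4}$.

## IV. Applications

The first half of the proof needs neither a lower bound on $k$ nor an exact description of the sample. It gives the following statement, which includes Theorem 4 of [2].

*Corollary 1:* Let $A$ be an access set and $k\geq0$. If the sample $S$ contains the restriction of $f$ to $AB_{k+1}$, then $f(x)\in h_S^{(k)}(x)$ whenever $f(x)$ is defined.

*Proof:* The equalities in (2) still hold for $u\in A$, and nothing else was used to show that the correct output occurs. ∎

Since Theorem 1 allows any $k\geq m_f$, a bound on the number of states is enough to choose $k$.

*Corollary 2:* Let $f$ have at most $q$ residuals, where $q\geq2$. Suppose that $k\geq2q-3$, or that $f$ is total and $k\geq q-2$. If $S=f|_\ell$ with $\ell\geq q+k$, then $M_S^{(k)}$ realizes $f$ exactly.

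*Proof:* We use Moore's bound [6]: in a complete deterministic machine with at most $q$ states and an output at each state, any two inequivalent states are taken to states with different outputs by some input of length at most $q-2$. Counting "undefined" as an output gives $n\leq q-2$. Hence $k\geq m_f$, by Lemma 1 or because $m_f=n$ for total $f$. A shortest path to a state repeats no state, so $B_{q-1}$ is an access set. Apply Theorem 1 with $r=\ell-q+1$. ∎

The smallest permitted values of $\ell$ are $3q-3$ in general and $2q-2$ for total functions, the lengths obtained in [2]. The first sequential learning algorithm of [2] runs with $k=2q-3$, while the corollary invoked for it there is stated for $k=m_f$. Corollary 2 covers the value that the algorithm uses.

## V. Discussion and Summary

The construction, the constant $m_f$, and the theorem for $k=m_f$ are due to Biermann and Feldman. So are the ideas of obtaining a correct run from representatives in the access set and of treating strings outside that set separately.

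Three changes shorten the argument. First, enlarging $A$ to $C$ leaves only two kinds of transition: a transition of the Nerode machine seen to depth $k$, and the passage from a tail to one of its own residuals. Second, Lemma 2 reduces the three conditions defining $m_f$ to a single implication that mentions neither the sample nor the synthesized machine. Third, property (4) is preserved by both kinds of transition, so the same induction covers a run however often it passes through the edge of the sample.

[^1]: As in the wording of [2], $p$ is any integer less than $n$. Negative values cannot be excluded. Take $X=\{a\}$ and let $f$ be 1 on strings of even length and undefined elsewhere. Then $n=0$, and requiring $p\geq0$ would give $m_f=0$. But with $k=0$, $r=1$, and $A=\{\Lambda,a\}$, we have $t(a)=t(a^3)=t(a^4)=\emptyset$, so the machine outputs 1 on $a^3$. Allowing $p=-1$ gives $m_f=1$.
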